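# How Many Samples Stabilise an Interconnection? Exact Counts for Fully Actuated Networks with Noise-free Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade of unknown linear systems can be stabilised from a number of samples that does not grow with its length. In this article we ask which property of the interconnection graph this number measures. We consider noise-free state data, an arbitrary known graph, state matrices with no a priori bounds, and known local input matrices of full row rank. There are three answers, which coincide on the graph of a cascade. For almost every system and initial state, an open-loop trajectory needs as many samples as identification, whereas the shortest trajectory generated under feedback has a length given by an explicit recursion on the graph. If the state can be reset between samples, the count on acyclic graphs is a minrank, the parameter of linear index coding. For scalar subsystems on oriented trees with $\mathcal N\ge2$ nodes, the three worst cases are $\mathcal N$, $\log_\varphi\mathcal N+O(1)$, and $2$, where $\varphi$ is the golden ratio. For scalar subsystems with bidirectional couplings, the count with resets is bounded on a family of graphs if and only if the degeneracy is bounded. All lower bounds hold without the assumption on the input matrices.

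**Index Terms:** Data-driven control, data informativity, experiment design, interconnected systems, minrank.

## I. Introduction

The interconnection

$$
x_i(k+1)=A_{ii}x_i(k)+\sum_{j\in\mathcal I_i}A_{ij}x_j(k)+B_iu_i(k),\qquad i=1,\dots,\mathcal N, \tag{1}
$$

with $x_i(k)\in\mathbb R^{n_i}$, describes subsystems coupled along a directed graph in which $\mathcal I_i$ is the set of in-neighbours of node $i$. It is a cascade when the graph is a path and only the first node is actuated. For cascades, Mao, Williams, Mylvaganam and Scarciotti [1] develop a data-driven forwarding method. If the input dimension does not exceed any $n_i$, its rank conditions call for $\max_i(n_{i-1}+n_i)$ samples, regardless of $\mathcal N$. Designs that ignore the structure need at least $\sum_i n_i$ samples [2], [3].

The count in [1] admits several readings. On a path it is the dimension of the largest neighbourhood, the dimension of the largest clique, and a weighted chromatic number. These quantities can be far apart on other graphs, so the cascade does not reveal which of them, if any, is the cost of stabilisation. We determine this cost and find that it depends on how the experiment is run. The savings over identification come from one fact: a coupling may remain unknown if the controller keeps it out of every feedback loop.

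*Data-driven stabilisation:* Data informativity was introduced in [3]. For unstructured systems, short experiments are studied on a single trajectory in [4] and with state resets in [5]. Sufficient conditions that exploit structure are given in [6], [7], and the use of a known network structure is listed as an open direction in [8]. More recently, [9] treats informativity for controllability and stability under affine prior knowledge, and [10] designs identification experiments from prior knowledge. To our knowledge, the best count available for exact stabilisation on a general known graph is the neighbourhood count, which identifies the whole system.

*Sparse matrix recovery:* A matrix with known sparsity pattern can be recovered from as many matrix–vector products as there are free entries in its fullest row [11], [12]. Graph colourings are used to extract diagonals and other selected entries [13], [14]. In our problem the entries to be recovered are not prescribed, and along a trajectory the test vectors cannot be chosen freely.

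**Contributions.** Data are noise-free. Unless stated otherwise, upper bounds assume known input matrices of full row rank, while lower bounds do not.

- **(I)** We give a recursion whose value $\tau$ is, for almost every system and initial state, the minimal length of an informative trajectory over all causal input laws. Moreover, $\tau+1$ is the minimal time in which any such law brings the state to zero. With unknown invertible input matrices, $2\tau$ samples suffice.
- **(II)** For scalar subsystems, we determine the maximum of $\tau$ over oriented trees exactly, and we bound $\tau$ logarithmically on graphs of bounded degeneracy.
- **(III)** With resets, we show that the minimal count $\mu$ on an acyclic graph is a minrank and is NP-hard to compute. This also yields a bound for acyclic networks of cascades with unactuated stages.
- **(IV)** For scalar subsystems, we show that the maximum of $\mu$ over graphs of degeneracy at most $d$ lies between $d^2+d+1$ and $d^2+2d$, whatever the size and the in-degrees.

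**Organisation.** Section II states the problem. Section III describes what informative data must determine and treats open-loop experiments. Sections IV and V treat feedback experiments and resets, respectively. Section VI gives examples and Section VII concludes.

**Notation.** We write $\bar{\mathcal I}_i:=\mathcal I_i\cup\{i\}$ and $n(\mathcal J):=\sum_{j\in\mathcal J}n_j$, and $n$ denotes the total state dimension. For a matrix $X$ with $n$ rows, $X_i$ is its $i$-th block row and $X_{\mathcal J}$ stacks the block rows indexed by $\mathcal J$. The symbols $\dagger$, $\otimes$ and $\operatorname{col}$ denote the pseudoinverse, the Kronecker product and vertical concatenation. Subsystems are *scalar* if all $n_i=1$.

Two nodes are *neighbours* if an edge joins them in either direction. A graph is *bidirectional* if the reverse of each edge is an edge. Its *degeneracy* is the least $d$ for which the nodes can be ordered so that each has at most $d$ later neighbours. Trees have degeneracy at most one and planar graphs at most five.

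## II. Preliminaries

### A. Data and Informativity

Let $\mathcal G$ be the known graph of (1), with $i\notin\mathcal I_i$. Let $\mathcal S$ be the space of block matrices $A$ with $A_{ij}=0$ for $j\notin\bar{\mathcal I}_i$. Nothing is known about $A$ except that $A\in\mathcal S$. The matrix $B=\operatorname{diag}(B_1,\dots,B_{\mathcal N})$ is known unless stated otherwise. Lower bounds proved for known $B$ also hold when $B$ is unknown.

A *sample* consists of a state, an input and the successor state. From $T$ samples we form matrices with $T$ columns satisfying $X_+=AX_-+BU_-$. The state matrices consistent with these data form the set $A+\mathcal K(X_-)$, where

$$
\mathcal K(X):=\{\Delta\in\mathcal S:\Delta X=0\}.
$$

Following [3], the data are *informative* if one linear time-invariant controller makes the closed-loop matrix Schur for all of them. The controller may be dynamic and centralised. The following assumption is used only where it is invoked.

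**Assumption 1.** Every $B_i$ has full row rank.

### B. Three Kinds of Experiment

In an *open-loop experiment*, the samples come from one trajectory driven by a sequence of inputs fixed in advance. In a *feedback experiment*, they come from one trajectory driven by a *causal law*, meaning that $u(k)$ is a measurable function of $x(0),\dots,x(k)$ and of a random seed. In both cases the experimenter does not choose $x(0)$, and "almost every" refers to Lebesgue measure. In an *experiment with resets*, the state and the input of each sample are chosen freely, as in [5].

## III. What Informative Data Must Determine

For $j\in\bar{\mathcal I}_i$, we say that $X\in\mathbb R^{n\times T}$ *resolves* the pair $(i,j)$ if there is $G_{ij}\in\mathbb R^{T\times n_j}$ such that

$$
X_jG_{ij}=I,\qquad X_lG_{ij}=0\quad\text{for all }l\in\bar{\mathcal I}_i\setminus\{j\}. \tag{2}
$$

If $X_-$ resolves $(i,j)$, all consistent matrices share the block

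$$
A_{ij}=(X_{i,+}-B_iU_{i,-})G_{ij}. \tag{3}
$$

We call $X$ *triangularising* if, for some total order $\prec$ on the nodes, it resolves every $(i,j)$ with $j\in\bar{\mathcal I}_i$ and $j\succeq i$. The $n_i$ columns of $G_{ii}$ are then independent and lie in $\ker X_{\mathcal I_i}$. Hence a triangularising matrix satisfies

$$
\operatorname{rank}X_i=n_i,\qquad \operatorname{rank}X_{\mathcal I_i}\le T-n_i\qquad\text{for all }i. \tag{4}
$$

The next lemma combines the unbounded-perturbation argument of [3, Lemma 15] with the classical link between nilpotent patterns and acyclic graphs.

**Lemma 1.** *If the data are informative, then $X_-$ is triangularising. The converse holds under Assumption 1. It also holds if $\mathcal G$ is acyclic and every $(A_{ii},B_i)$ is stabilisable.*

*Proof. (Necessity)* Call a row vector $\ell$ a *relation at $i$* if it is supported on the blocks in $\bar{\mathcal I}_i$ and $\ell X_-=0$. By the Fredholm alternative, (2) is unsolvable exactly when some relation at $i$ has a nonzero $j$-th block. In that case draw an arc $j\to i$, allowing loops. If the resulting graph is acyclic, a topological order shows that $X_-$ is triangularising.

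Otherwise, take a shortest cycle $i_1\to\dots\to i_r\to i_1$, with indices modulo $r$. For each $a$, choose a relation $\ell_{a+1}$ at $i_{a+1}$ and a column vector $b_a$ supported on block $i_a$ such that $\ell_{a+1}b_a=1$. If $\ell_cb_a\ne0$, there is an arc $i_a\to i_c$, so $c=a+1$ by minimality of the cycle. Therefore

$$
\Delta:=\sum_{c=1}^r b_c\ell_c\in\mathcal K(X_-),\qquad \Delta b_a=b_{a+1},
$$

and $\Delta$ has the eigenvalue one. For a fixed controller, the closed-loop matrix of $A+t\Delta$ has the form $M+t\operatorname{diag}(\Delta,0)$. Its spectral radius divided by $t$ tends to that of $\Delta$ as $t\to\infty$. Thus the data are not informative.

*(Sufficiency)* Under Assumption 1, use (3) to construct

$$
u_i=-B_i^\dagger\sum_{j\in\bar{\mathcal I}_i,\ j\succeq i}A_{ij}x_j .
$$

Every consistent closed-loop matrix is then strictly block triangular. In the acyclic case, take $u_i=K_ix_i$ with $A_{ii}+B_iK_i$ Schur. Every consistent closed-loop matrix is block triangular with these diagonal blocks. ∎

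Open-loop experiments cannot exploit this lemma. Define $\delta:=\max_i n(\bar{\mathcal I}_i)$.

**Theorem 2.** *Fix any $B$ and any input sequence. For almost every $(A,x(0))\in\mathcal S\times\mathbb R^n$, the first $T$ samples are not informative if $T<\delta$, and they determine $A$ if $T\ge\delta$.*

*Proof.* Consider the minor formed by any $q\le T$ rows and the first $q$ columns of $X_-$. It is a polynomial in $(A,x(0))$. For diagonal $A$ with distinct entries, its part of degree $q$ in $x(0)$ is a nonzero Vandermonde determinant times a product of entries of $x(0)$. The polynomial is therefore nonzero, and almost everywhere $\operatorname{rank}X_{\mathcal J,-}=\min\{T,n(\mathcal J)\}$ for all $\mathcal J$. This violates (4) if $T<\delta$, and gives $\mathcal K(X_-)=\{0\}$ if $T\ge\delta$. ∎

## IV. Stabilisation from a Feedback Experiment

### A. A Recursion on the Graph

A subsystem that has learnt enough about its own dynamics can hold its state at zero. It then disappears from the equations of the subsystems that it drives, which are left with fewer unknowns. To track this process, let $\mathcal F_0:=\{1,\dots,\mathcal N\}$ and define recursively

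$$
w_i(s):=n(\mathcal I_i\cap\mathcal F_s),\qquad
\mathcal F_{k+1}:=\{i:\ n_i+s+w_i(s)>k\ \text{ for } s=0,\dots,k\}. \tag{5}
$$

Set

$$
\tau_i:=\min_{s\ge0}\big(n_i+s+w_i(s)\big),\qquad \tau:=\max_i\tau_i . \tag{6}
$$

The inequality in (5) is automatic for $s>k$, so $\mathcal F_k=\{i:\tau_i\ge k\}$. In particular, these sets are nested. Taking $s=0$ gives $\tau\le\delta$, so the recursion ends after at most $\delta+1$ rounds.

The set $\mathcal F_k$ contains the subsystems that cannot yet be at rest at time $k$. In (6), subsystem $i$ waits for $s$ steps and then uses one sample for each regressor that is still active.

A *transversal* of a set $\mathcal J$ on the integer interval $[p,q]$ is a list of distinct scalar state coordinates $r_p,\dots,r_q$ such that $r_s$ belongs to a subsystem in $\mathcal J\cap\mathcal F_s$.

**Lemma 3.** *A transversal of $\mathcal J$ on $[p,q]$ exists if and only if $n(\mathcal J\cap\mathcal F_s)\ge q+1-s$ for all $s\in[p,q]$.*

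*Proof.* By nesting, $r_s,\dots,r_q$ all belong to subsystems in $\mathcal J\cap\mathcal F_s$, which gives necessity. For sufficiency, choose $r_q,r_{q-1},\dots,r_p$ in turn. Only $q-s$ coordinates have been used when $r_s$ is chosen. ∎

### B. The Exact Length

We now show that no causal law improves on the recursion, even if it is nonlinear, randomised and centralised.

**Theorem 4.** *Consider (1) on an arbitrary graph.*

1. *Fix any $B$ and any causal law. For almost every $(A,x(0))$, with probability one, the first $T$ samples are not informative for any $T<\tau$, and $x_i(k)\ne0$ for all $i$ and all $k\le\tau_i$.*
2. *Under Assumption 1 there is a causal law, in which subsystem $i$ uses only its own input and the states in $\bar{\mathcal I}_i$, with the following property. For every $A\in\mathcal S$ and almost every $x(0)$, with probability one, the first $\tau$ samples are informative, and $x_i(k)=0$ for all $i$ and all $k>\tau_i$.*

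*Proof. (Part 1)* Let $x(0)$ and the free entries of $A$ be independent standard Gaussian variables, independent of the seed. By Fubini's theorem it suffices to prove the claims almost surely. Let $\mathscr H_k$ be the $\sigma$-algebra generated by the seed and $x(0),\dots,x(k)$, with $\mathscr H_{-1}$ generated by the seed alone. Put $z_i(k):=\operatorname{col}(x_j(k):j\in\bar{\mathcal I}_i)$. Let $\Pi_i(k)$ be the orthogonal projector onto $\{z_i(0),\dots,z_i(k-1)\}^\perp$.

Conditionally on $\mathscr H_k$, the rows of $A$ are independent, and the free part of each row in block $i$ is Gaussian with covariance $\Pi_i(k)$. This is clear for $k=0$. It passes from $k$ to $k+1$ because $u(k)$ and $z_i(k)$ are $\mathscr H_k$-measurable, so observing $x(k+1)$ reveals exactly the product of each such row with $z_i(k)$. Conditioning of this kind is standard in matrix query lower bounds, see e.g. [12].

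It follows that, given $\mathscr H_k$, the entries of $x(k+1)$ are independent Gaussian variables, and those of $x_i(k+1)$ have variance

$$
\|\Pi_i(k)z_i(k)\|_2^2. \tag{7}
$$

Let $P(k)$ be the statement that, almost surely, all entries of $x_i(k)$ with $i\in\mathcal F_k$ have positive variance given $\mathscr H_{k-1}$. Clearly $P(0)$ holds.

Suppose that $P(0),\dots,P(k)$ hold, and let $r_0,\dots,r_k$ be a transversal on $[0,k]$. Write $x^{(r)}$ for the $r$-th scalar coordinate and set

$$
D_s:=\det\big[x^{(r_a)}(b)\big]_{a,b=0}^{s},\qquad D_{-1}:=1 .
$$

Cofactor expansion gives $D_s=D_{s-1}x^{(r_s)}(s)+R_s$, where $R_s$ depends only on earlier states and on the other entries of $x(s)$. Given $\mathscr H_{s-1}$ and those entries, $x^{(r_s)}(s)$ has a density by $P(s)$. Induction on $s$ yields

$$
D_k\ne0\quad\text{almost surely}. \tag{8}
$$

Now let $i\in\mathcal F_{k+1}$. For $s\le k$ we have $i\in\mathcal F_s$, and (5) gives

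$$
n(\bar{\mathcal I}_i\cap\mathcal F_s)=n_i+w_i(s)\ge k+1-s .
$$

By Lemma 3 and (8), the vectors $z_i(0),\dots,z_i(k)$ are almost surely linearly independent. Hence (7) is positive and $P(k+1)$ holds. Thus $P(k)$ holds for every $k$, and in particular $x_i(k)\ne0$ almost surely for $k\le\tau_i$.

Finally, let $T<\tau$ and choose $i$ with $\tau_i=\tau$. Put $q:=\min\{T,\tau_i-n_i\}$. By (6), $w_i(s)\ge q-s$ for all $s$. So $\mathcal I_i$ has a transversal on $[0,q-1]$, which is empty if $q=0$. By (8), almost surely

$$
\operatorname{rank}X_{\mathcal I_i,-}\ge q>T-n_i .
$$

This violates (4), and Lemma 1 shows that the data are not informative.

*(Part 2)* Choose a minimiser $s_i$ in (6) and put $\mathcal J_i:=\bar{\mathcal I}_i\cap\mathcal F_{s_i}$. Then $i\in\mathcal J_i$ and $n(\mathcal J_i)=\tau_i-s_i$. Let $W_i$ and $Y_i$ have the columns

$$
x_{\mathcal J_i}(k)\quad\text{and}\quad x_i(k+1)-B_iu_i(k),\qquad k=s_i,\dots,\tau_i-1,
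$$

respectively. The matrix $W_i$ is square, and both matrices are available at time $\tau_i$. With independent standard Gaussian vectors $\eta_i(k)$, apply

$$
u_i(k)=\begin{cases}\eta_i(k),&k<\tau_i,\\ -B_i^\dagger Y_iW_i^\dagger x_{\mathcal J_i}(k),&k\ge\tau_i.\end{cases} \tag{9}
$$

Fix $A$ and, again by Fubini's theorem, take $x(0)$ to be standard Gaussian. Call the entries of $x_j(k)$ *active* if $j\in\mathcal F_k$. For $k\ge1$, this means that $u_j(k-1)=\eta_j(k-1)$. By Assumption 1, the active entries at time $k$ form a nondegenerate Gaussian vector given the earlier states and the inputs up to time $k-2$. All active entries therefore have a joint density.

Let $\widetilde W_i$ be $W_i$ with its inactive entries replaced by zero. For $s\in[s_i,\tau_i-1]$,

$$
n(\mathcal J_i\cap\mathcal F_s)=n_i+w_i(s)\ge\tau_i-s,
$$

so $\mathcal J_i$ has a transversal on this interval. Setting the entries $x^{(r_s)}(s)$ to one and all others to zero turns $\widetilde W_i$ into a permutation matrix. Thus $\det\widetilde W_i$ is a nonzero polynomial in the active entries. Almost surely, every $\widetilde W_i$ is invertible.

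On this event, we show by induction that all inactive entries vanish. There are none at time zero. Suppose that they vanish up to time $k$, and let $\tau_i\le k$. Then $W_i=\widetilde W_i$, and the in-neighbours of $i$ outside $\mathcal J_i$ have zero state at times $s_i,\dots,k$. With $A_{i\mathcal J_i}:=[A_{ij}]_{j\in\mathcal J_i}$, we obtain $Y_i=A_{i\mathcal J_i}W_i$, and (9) gives

$$
x_i(k+1)=\big(A_{i\mathcal J_i}-Y_iW_i^{-1}\big)x_{\mathcal J_i}(k)=0 .
$$

This completes the induction.

The block columns of $W_i^{-1}$, padded with zero rows, solve (2) for every $j\in\mathcal J_i$. Moreover, $\mathcal J_i$ contains every $j\in\bar{\mathcal I}_i$ with $\tau_j\ge\tau_i$. Ordering the nodes by nondecreasing $\tau_i$ shows that $X_-$ is triangularising for $T=\tau$. Lemma 1 concludes the proof. ∎

**Remark 1.** Under Assumption 1, the law (9) brings every subsystem to rest at its earliest possible time $\tau_i+1$. This lower bound holds for almost every $A$, so it persists even if $A$ is known to lie in a small ball. In Part 2, an arbitrary initial state is handled by one additional initial step with Gaussian input.

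### C. Unknown Input Matrices

**Theorem 5.** *Suppose that the $B_i$ are square, invertible and unknown. There is a causal law such that, for every $A\in\mathcal S$, every such $B$ and almost every $x(0)$, with probability one, the first $2\tau$ samples determine $B$ and are informative.*

*Proof.* Define $\mathcal F'_k$, $w'_i$ and $\tau'_i$ by replacing the summand $n_i$ in (5) and (6) with $2n_i$, keeping $w_i'(s)=n(\mathcal I_i\cap\mathcal F_s')$. We claim that $\tau_i'\le2\tau_i$. By induction on $\tau_i$, every $j$ with $\tau_j<s_i$ has $\tau_j'<2s_i$. Hence $w_i'(2s_i)\le w_i(s_i)$, and $\tau_i'\le2n_i+2s_i+w_i(s_i)\le2\tau_i$.

Define $s_i'$, $\mathcal J_i'$ and $W_i$ as before from the primed quantities. Let $V_i$ and $Z_i$ collect $u_i(k)$ and $x_i(k+1)$ for $k\in[s_i',\tau_i'-1]$. Apply Gaussian inputs before time $\tau_i'$. From then on apply $u_i=-\hat B_i^\dagger\hat A_i x_{\mathcal J_i'}$, where

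$$
[\hat A_i\ \ \hat B_i]:=Z_i\operatorname{col}(W_i,V_i)^\dagger .
$$

As long as the inactive entries vanish, $Z_i=A_{i\mathcal J_i'}W_i+B_iV_i$. The square matrix $\operatorname{col}(W_i,V_i)$ is then invertible exactly when $\operatorname{col}(\widetilde W_i,Z_i)$ is, and in that case the estimates are exact. The preceding proof therefore applies once $\det\operatorname{col}(\widetilde W_i,Z_i)$ is shown to be a nonzero polynomial in the active entries.

By minimality of $s_i'$, we have $w_i'(s)\ge s_i'+w_i'(s_i')-s$. So $\mathcal I_i$ has a transversal on the first $w_i'(s_i')$ times of the window. Set its entries to one. At the times $\tau_i'-2n_i,\dots,\tau_i'$, give $x_i$ the values $0,e_1,0,e_2,\dots,0,e_{n_i},0$, where $e_a$ are the unit vectors. Set all remaining entries to zero. The result is a permutation matrix. ∎

### D. Growth on Sparse Graphs

A feedback experiment cannot keep the count bounded on all trees. Let $f_0=f_1=1$ and $f_{t+1}=f_t+f_{t-1}$.

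**Theorem 6.** *Suppose that the subsystems are scalar.*

1. *The maximum of $\tau$ over all orientations of trees with $\mathcal N$ nodes is $\max\{t:f_t\le\mathcal N\}=\log_\varphi\mathcal N+O(1)$, where $\varphi=(1+\sqrt5)/2$.*
2. *If $\mathcal G$ has degeneracy $d\ge1$, then $\tau<(4d+1)(1+\log_2\mathcal N)$.*

*Proof. (Part 1)* By (6) and Lemma 3, $\tau_i\ge t+1$ if and only if $i$ has distinct in-neighbours $j_0,\dots,j_{t-1}$ with $\tau_{j_s}\ge s$. Count each node among its own ancestors. In an oriented tree, distinct in-neighbours of $i$ have disjoint ancestor sets, none containing $i$. Since $f_{t+1}=1+\sum_{s<t}f_s$, induction shows that a node with $\tau_i\ge t$ has at least $f_t$ ancestors.

For sharpness, let $\mathcal T_0$ and $\mathcal T_1$ be single nodes. Form $\mathcal T_{t+1}$ by directing the roots of copies of $\mathcal T_0,\dots,\mathcal T_{t-1}$ into a new root. By (5), $\tau_i$ depends only on the subgraph of ancestors of $i$. Hence $\mathcal T_t$ has $f_t$ nodes and its root has $\tau_i\ge t$. Further nodes can be appended downstream of the root.

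*(Part 2)* We use the halving argument familiar from [15]. At most $d|\mathcal F_s|$ pairs of nodes in $\mathcal F_s$ are neighbours, so $\sum_{i\in\mathcal F_s}w_i(s)\le2d|\mathcal F_s|$. At most half of these nodes have $w_i(s)\ge4d$, and the others have $\tau_i\le s+4d$. Thus $|\mathcal F_{s+4d+1}|\le|\mathcal F_s|/2$. The set is empty after $1+\lfloor\log_2\mathcal N\rfloor$ halvings. ∎

## V. Stabilisation with Resets

### A. The Minimal Count and Minrank

Let $\mu$ be the least number of columns of a triangularising matrix. It depends only on $\mathcal G$ and the dimensions $n_i$. Theorem 4 with $B=I$ and Lemma 1 give

$$
\mu\le\tau\le\delta .
$$

**Theorem 7.** *No set of fewer than $\mu$ samples is informative, however it was collected. Under either sufficient hypothesis of Lemma 1, a fixed list of $\mu$ states, independent of $A$, produces informative data. If $\mathcal G$ is acyclic, then*

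$$
\mu=\min\{\operatorname{rank}M:\ M\in\mathbb R^{n\times n},\ M_{ii}=I,\ M_{ji}=0\ \text{ for all } i \text{ and all } j\in\mathcal I_i\}. \tag{10}
$$

*Proof.* The first two claims follow from Lemma 1. Every order requires the pairs $(i,i)$ to be resolved, and a topological order of an acyclic graph requires no others. If $X$ resolves these pairs, then $M=X[G_{11}\ \cdots\ G_{\mathcal N\mathcal N}]$ is feasible in (10) and has rank at most $T$. Conversely, a rank factorisation of a feasible $M$ supplies $X$ and the $G_{ii}$ with $T=\operatorname{rank}M$. ∎

For scalar subsystems, (10) is Haemers' minrank [16], over $\mathbb R$, of the complement of $\mathcal G$. This parameter gives the optimal length of a scalar linear index code [17]. Assigning one unit vector to each colour class shows that it is at most the chromatic number of the underlying undirected graph. Thus two samples suffice on oriented trees, and four on planar acyclic graphs.

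**Remark 2.** On a directed path with $\mathcal N\ge2$, (4) gives $\mu\ge n_{i-1}+n_i$ for all $i\ge2$. Hence

$$
\mu=\tau=\delta=\max_i(n_{i-1}+n_i).
$$

The cascade of [1] does not satisfy Assumption 1, but the lower bounds apply to it. When its input dimension does not exceed any $n_i$, neither feedback nor resets can lower the count in [1].

Unlike $\tau$, the count $\mu$ is hard to compute. We use the following result of Peeters [18]. Given an undirected graph $\mathcal H$, it is NP-hard to decide whether some real matrix of rank at most three has unit diagonal and $M_{ab}=M_{ba}=0$ on all edges $ab$.

**Theorem 8.** *Deciding whether $\mu\le3$ is NP-hard, even for scalar subsystems on acyclic graphs.*

*Proof.* By rank factorisation, Peeters' matrix exists exactly when there are vectors $v_a\in\mathbb R^3$, each outside the span of the vectors of its neighbours in $\mathcal H$. Likewise, an acyclic graph has $\mu\le3$ exactly when there are rows $X_i\in\mathbb R^{1\times3}$, each outside the span of the rows of its in-neighbours.

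Construct $\mathcal G$ from nodes $p_1,p_2,p_3$, with $p_l\to p_{l'}$ for $l<l'$, and the following nodes for each vertex $a$ of $\mathcal H$:

- a source $a$;
- a node $a'$ driven by the sources adjacent to $a$ in $\mathcal H$;
- three sinks, the $l$-th of which is driven by $a$, $a'$ and $p_l$.

In a feasible assignment, the rows $X_{p_l}$ form a basis. The sinks force $\operatorname{rank}\operatorname{col}(X_a,X_{a'},X_{p_l})\le2$ for all $l$. Hence the nonzero rows $X_a$ and $X_{a'}$ are parallel, and the $X_a$ solve the problem on $\mathcal H$.

Conversely, given the $v_a$, set $X_a=X_{a'}=v_a^\top$ and choose a basis for the $X_{p_l}$. The in-neighbours of each sink span at most a plane, so the assignment extends to the sinks. ∎

### B. Graphs with a Bounded Count

Resets remove the dependence on $\mathcal N$ in Theorem 6, even when the graph has cycles.

**Theorem 9.** *Suppose that the subsystems are scalar and let $d\ge1$.*

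1. *If $\mathcal G$ has degeneracy at most $d$, then $\mu\le d^2+2d$.*
2. *If $\mathcal G$ is bidirectional with degeneracy $d$, then $\mu\ge d+1$.*
3. *Some bidirectional graph of degeneracy at most $d$ has $\mu\ge d^2+d+1$.*

*In particular, $\mu$ is bounded on a family of bidirectional graphs if and only if the degeneracy is bounded.*

*Proof. (Part 1)* Order the nodes so that the set $\mathcal L_i$ of later neighbours of $i$ has at most $d$ elements, and let $T=d^2+2d$. Working from the last node to the first, we construct rows $X_i$ and vectors $G_{il}$, $l\in\mathcal L_i\cup\{i\}$. We maintain the property that any $d$ or fewer of the chosen rows are independent.

At node $i$, consider

$$
\mathcal V_i:=\{v\in\mathbb R^{1\times T}:\ vG_{jl}=0\ \text{ for all } j\in\mathcal L_i,\ l\in\mathcal L_j\cup\{j\}\}.
$$

Its dimension is at least $T-d(d+1)=d$, so it is not contained in the span of fewer than $d$ rows. Nor is it contained in $\operatorname{span}\{X_j:j\in\mathcal L_i\}$. Otherwise the two spaces would coincide by dimension, and some $X_j$ with $j\in\mathcal L_i$ would lie in $\mathcal V_i$, contradicting $X_jG_{jj}=1$.

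Choose $X_i\in\mathcal V_i$ outside these finitely many spans. The independence property is preserved, and the rows indexed by $\mathcal L_i\cup\{i\}$ are independent. Let the $G_{il}$ be the columns of a right inverse of $X_{\mathcal L_i\cup\{i\}}$. They satisfy (2) on these rows. Each earlier neighbour $h$ of $i$ subsequently receives a row in $\mathcal V_h$, which annihilates them. Hence $X$ is triangularising.

*(Part 2)* Let $X$ be triangularising with $T$ columns. By (2), the rows of $i$ and of its later neighbours are independent. Every node therefore has at most $T-1$ later neighbours, so $d\le T-1$.

*(Part 3)* Let $\mathcal G_0$ consist of $d$ isolated nodes. To obtain $\mathcal G_{r+1}$, take each nonempty set $\mathcal J$ of at most $d$ nodes of $\mathcal G_r$ and add $d^3+d^2$ new nodes joined in both directions to exactly $\mathcal J$. Ordering the newest nodes first shows that $\mathcal G:=\mathcal G_{2d+1}$ has degeneracy at most $d$.

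Suppose that $X$ is triangularising for $\mathcal G$ with some order $\prec$ and $T\le d^2+d$. By the proof of Part 2, at most $d(T-1)$ of the nodes attached to a set $\mathcal J$ come after a member of $\mathcal J$. Hence, in each round, at least $d$ of them precede all of $\mathcal J$. Call these nodes *good for $\mathcal J$*. Define

$$
\mathcal W_i:=\operatorname{span}\{G_{ij}:j\in\bar{\mathcal I}_i,\ j\succeq i\}\subseteq\mathbb R^T .
$$

Choose $k_1$, added in round one, that is good for the nodes of $\mathcal G_0$. Then $\dim\mathcal W_{k_1}\ge d+1$.

Given $k_1,\dots,k_r$ in $\mathcal G_{2r-1}$ with $r\le d$, choose distinct nodes $l_1,\dots,l_d$, added in round $2r$, that are good for $\{k_1,\dots,k_r\}$. Then choose $k_{r+1}$, added in round $2r+1$, that is good for $\{l_1,\dots,l_d\}$. By (2), the map

$$
g\mapsto\operatorname{col}(X_{l_1}g,\dots,X_{l_d}g)
$$

vanishes on $\mathcal W_{k_1}+\dots+\mathcal W_{k_r}$ and sends $\mathcal W_{k_{r+1}}$ onto $\mathbb R^d$. Adding $\mathcal W_{k_{r+1}}$ thus raises the dimension of the sum by at least $d$. After $d$ steps we obtain $T\ge d+1+d^2$, a contradiction. ∎

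### C. Networks of Cascades

On acyclic graphs, the subsystems may themselves be cascades of the kind studied in [1].

**Theorem 10.** *Let $\mathcal G$ be acyclic, and let $\mu_1$ be its count for scalar subsystems. Suppose that each $(A_{ii},B_i)$ is an unknown stabilisable cascade with known stage dimensions, actuated only at its first stage. Counting the input as stage zero, suppose that the dimensions of any two consecutive stages sum to at most $\nu$. Then a fixed experiment with resets and $\nu\mu_1$ samples yields a controller that stabilises every consistent network.*

*Proof.* Let the rows $v_i$ and the vectors $g_{ii}$ solve the scalar version of (2) with $\mu_1$ columns. Form $\widetilde U_i$ and $\widetilde X_i$ by assigning the first rows of $I_\nu$ to each even stage and the last rows of $I_\nu$ to each odd stage. Apply $X_{i,-}=v_i\otimes\widetilde X_i$ and $U_{i,-}=v_i\otimes\widetilde U_i$. Then

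$$
X_{i,+}(g_{ii}\otimes I_\nu)=A_{ii}\widetilde X_i+B_i\widetilde U_i .
$$

These are $\nu$ samples of the isolated cascade. The stacked data of any two consecutive stages have full row rank, so they determine $(A_{ii},B_i)$. Stabilising each cascade stabilises the block triangular network. ∎

With the stage dimensions of the example in [1], where $\nu=8$, any planar acyclic network of stabilisable cascades needs at most $32$ samples. This holds for any number of cascades of any lengths.

**Remark 3.** The counts $\tau$ and $\mu$ react differently to process noise. Suppose that independent disturbances with densities on $\mathbb R^n$ are added to (1) and that $x(0)$ has a density. Along a trajectory, $X_-$ then has a density, and the consistent set still contains $A+\mathcal K(X_-)$. Condition (4) forces $T\ge\delta$ almost surely, so the saving in Theorem 4 relies on exact data. With exact resets, $X_-$ is unaffected, and a disturbance matrix $D$ changes the estimate (3) of $A_{ii}$ by $D_iG_{ii}$. On an acyclic graph it suffices that each local gain tolerates this error, however large the couplings are.

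## VI. Examples

Consider scalar subsystems with $B=I$.

| Graph | $\delta$ (open loop) | $\tau$ (feedback) | $\mu$ (resets) |
|---|---|---|---|
| Directed path, $\mathcal N\ge2$ | $2$ | $2$ | $2$ |
| Star directed towards its hub, $\mathcal N\ge3$ | $\mathcal N$ | $3$ | $2$ |
| Bidirectional star, $\mathcal N\ge4$ | $\mathcal N$ | $4$ | $2$ |
| Tree $\mathcal T_t$ with $f_t$ nodes, $t\ge2$ | $t$ | $t$ | $2$ |
| $j\to i$ when $i-j$ is positive and odd, $\mathcal N\ge2$ | $1+\lfloor\mathcal N/2\rfloor$ | $1+\lfloor\mathcal N/2\rfloor$ | $2$ |

In the bidirectional star, each leaf finds its two coefficients from the samples at times $0$ and $1$ and is at rest from time $3$. The sample at time $3$ reveals the hub's own coefficient, and the whole state is zero at time $5$. For $\mathcal N>4$, the couplings into the hub are never identified. With resets, it is enough to excite all the leaves once and the hub once.

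For the last row, note that if the in-neighbours of $i$ have distinct values $\tau_j$, then at most $s$ of them lie outside $\mathcal F_s$. In that case (6) gives $\tau_i=1+|\mathcal I_i|$, and induction yields $\tau_i=1+\lfloor i/2\rfloor$. The graph is acyclic and bipartite, so $\mu=2$. Each of the two gaps in $\mu\le\tau\le\delta$ can therefore be linear in $\mathcal N$.

Colouring is not optimal in general. The shift graph has nodes $(a,b)$ with $1\le a<b\le q$ and edges $(a,b)\to(b,c)$. Its chromatic number is well known to be $\lceil\log_2q\rceil$. Yet the rows $X_{(a,b)}=[1\ \ b]$ show that $\mu\le2$, because all in-neighbours of $(b,c)$ carry the row $[1\ \ b]$, which is independent of $[1\ \ c]$.

## VII. Conclusion

For noise-free, fully actuated interconnections with known graph and input matrices, we have determined the number of samples needed for stabilisation under three kinds of experiment, generically so for the two that use a single trajectory. The size-independent count for a cascade is the common value of three graph parameters that can differ greatly on other graphs. Three questions remain open: the exact trajectory length for underactuated subsystems, the exact length for unknown invertible input matrices, which lies between $\tau$ and $2\tau$, and the extremal value in Theorem 9 for $d\ge2$.
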